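# A Case for Non-convex Inference in Ordinal Peer-evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When students compare each other's work, the quality of the answers and the ability of the graders must be inferred together, and the log-likelihood is not concave. We show that the optimal error rate is nevertheless attainable in polynomial time, under a condition on either the graders or their tasks. We consider the refereed Bradley-Terry-Luce model with bounded log-odds and an average of $k$ comparisons per student. The assignment of comparisons is fixed before grading, but may depend on the true skills. If the abilities are positive and within a constant factor of one another, and each is fitted as a separate parameter in that range, then *every stationary point* of the likelihood has mean squared error $O(1/k)$ on the assigned comparisons. This holds on *every assignment*, and is minimax optimal whenever each answer is graded. A polynomial-time algorithm attains the same rate with any number of malicious graders, provided that either the magnitudes of the abilities, or the typical skill gaps shown to different graders, are within a constant factor of one another. The second alternative also permits graders who answer at random. Finally, we extend the result on stationary points, at a nonparametric rate, to unknown smooth response curves with slopes bounded away from zero.

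## 1 Introduction

A massive open online course has too few experts to read every submission, so open-ended work is often graded by the students. Shah, Bradley, Parekh, Wainwright and Ramchandran [1] proposed asking them for pairwise comparisons. In their refereed Bradley-Terry-Luce (RBTL) model, student $i$ has a skill $w_i$, and prefers the answer of $j$ to that of $\ell$ with probability

$$P(i:j>\ell)=\sigma\big(g_i(w_j-w_\ell)\big),\qquad \sigma(t)=\frac1{1+\exp(-t)} .\tag{1}$$

The grading ability is *tied* to the skill by $g_i=aw_i+b$. A grader is random if $g_i=0$ and malicious if $g_i<0$.

They proved that no model obeying three natural axioms has a concave log-likelihood. Gradient methods still worked in their experiments, and they asked for guarantees on optimization when the assignment of comparisons is given in advance.

The same question arises in the *untied* version of (1), where the $g_i$ are free. That version is used for peer grading [2], crowdsourcing [3] and language-model judges [4]. Jin et al. [3] prove that alternating gradient descent converges, assuming strong convexity in each block and an initial point near the truth. Xu et al. [4] prove asymptotic normality of the global maximizer when every triple has positive sampling probability. Shejole et al. [5] analyze an EM algorithm through matrix sensing.

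General results on non-convex landscapes rely on restricted strong convexity [6] or random sampling [7]. The closest result without such assumptions is that of Ma et al. [8] on positive rank-one matrix completion, whose bounds under noise depend on the spectrum of the graph. Max-norm relaxations tolerate arbitrary sampling, but their guarantees for noisy data are of order $k^{-1/2}$ [9]. When the abilities are equal and known, the problem is convex and the optimal rate is $1/k$ [10].

This paper obtains the rate $1/k$ with unknown abilities and bounded log-odds. There are no logarithmic factors, so a constant load per student suffices for a class of any size.

- For comparable positive abilities, all stationary points of the untied likelihood attain this rate on every assignment (Theorem 1). The corresponding statement for the tied likelihood is false (Proposition 2).
- For abilities of unknown sign, a polynomial-time algorithm attains it under either of two comparability conditions (Theorem 2).
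- For unknown smooth curves with slopes bounded below, all stationary points of a least-squares objective attain a nonparametric rate (Theorem 3).

To our knowledge, Theorems 1 and 2 are the first efficient guarantees at the optimal rate for this model that need no randomness or expansion in the assignment.

Several ingredients are borrowed. Dividing by an unknown gain to obtain linear equations is standard in blind calibration [11], and the Isotron analysis tests residuals against an inverse link [12]. Alternating two approximate projections follows Hegde, Indyk and Schmidt [13]. Our projections use Gaussian rounding of semidefinite programs, in the manner of [14, 15, 16].

Section 2 sets up the problem and contrasts the two parameterizations. Section 3 states the main results, and Section 4 concludes. The proofs are in the appendix.

## 2 Tied vs. Untied Abilities

### 2.1 Assignments and Errors

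An *assignment* is a list of $N=nk$ triples $(i,j,\ell)$ of distinct students, with $k\ge1$ and repetitions allowed. It may depend on the true parameters, but not on the outcomes. Grader $i$ receives $k_i$ pairs; conditions and sums over graders ignore those with $k_i=0$.

Let $A_i\in\mathbb R^{k_i\times n}$ map $w$ to the differences $w_j-w_\ell$ over the pairs of grader $i$. The log-odds of all the comparisons form the vector

$$\theta(g,w)=(g_iA_iw)_{i\in[n]}\in\mathbb R^N .$$

A subscript $i$ on a vector in $\mathbb R^N$ denotes the block of grader $i$. The truth is $\theta^*=\theta(g^*,w^*)$. We assume throughout that $\|\theta^*\|_\infty\le B$ for a known $B$, and put $\gamma=\sigma'(B)$.

The outcomes $y\in\{0,1\}^N$ satisfy

$$y=\sigma(\theta^*)+\xi+\zeta ,\tag{2}$$

where $\xi$ has independent mean-zero entries in $[-1,1]$. Under model (1) we have $\zeta=0$. We allow any $\zeta$, even one that depends on $\xi$, to cover misspecification and corrupted reports. For a failure probability $\delta\in(0,1)$, write

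$$\mathcal E=n+\log(2/\delta)+\|\zeta\|^2 .$$

Unmarked norms are Euclidean, and $C$ denotes a universal constant. We measure error by $\|\hat\theta-\theta^*\|^2$. When all abilities equal one, this is the Laplacian seminorm loss of [10], up to normalization. A total error of order $n$ is an error of order $1/k$ per comparison, and no estimator can do better.

**Proposition 1** *Take any assignment in which every answer is compared at least once, any $w^0\in\mathbb R^n$, and any $\rho\in(0,1]$. Even if it is known that $g^*\equiv1$ and $\zeta=0$, every estimator satisfies*

$$\sup_{\|w^*-w^0\|_\infty\le\rho}\mathbb E\|\hat\theta-\theta^*\|^2\ge \tfrac{3}{32}\rho^2n .$$

### 2.2 Local Maxima of the Tied Likelihood

It seems natural to impose the relation $g_i=aw_i+b$ when it is known to hold. Doing so can trap a local method.

**Proposition 2** *There are an RBTL model on six students, with positive abilities and known $a,b$, an assignment, and a constant $c>0$ with the following property. As the assignment is repeated more times, with probability tending to one the tied likelihood has a local maximum with positive abilities at which $\|\theta-\theta^*\|^2\ge cN$.*

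We therefore fit the abilities separately. The guarantees below do not need the tie, and apply in particular to data generated with it.

## 3 Inference under Arbitrary Assignments

Let $\Psi(t)=\log(1+\exp t)$ on $[-B,B]$, continued outside this interval by its second-order Taylor polynomials at $\pm B$. Then $\gamma\le\Psi''\le1$. Define

$$L(\theta)=\sum_{m=1}^N\big(\Psi(\theta_m)-y_m\theta_m\big),$$

where $m$ indexes comparisons. This is the negative log-likelihood whenever $\|\theta\|_\infty\le B$.

For a smooth objective $F$ on a compact convex set $\mathcal K$, define the stationarity gap

$$\Delta(x)=\max_{x'\in\mathcal K}\langle\nabla F(x),x-x'\rangle .$$

A point is *stationary* if $\Delta(x)=0$. This includes all local minima and saddle points.

### 3.1 Graders with Positive Ability

Positive abilities are the region in which RBTL satisfies the monotonicity axioms of [1].

**Theorem 1** *Let $\mathcal K=[g_-,g_+]^n\times[-W,W]^n$ contain $(g^*,w^*)$, where $g_->0$. Put $\kappa=g_+/g_-$ and $B=2g_+W$. For $\lambda\ge0$, consider $F(g,w)=L(\theta(g,w))+\lambda\|w\|^2$. For every assignment, with probability at least $1-\delta$, all $(g,w)\in\mathcal K$ satisfy*

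$$\|\theta(g,w)-\theta^*\|^2\le C\frac{\kappa^2}{\gamma^2}\Big(\mathcal E+\lambda\|w^*\|^2+\Delta(g,w)\Big).$$

For fixed $g_\pm$, $W$ and $\lambda$, and with $\zeta=0$, every stationary point thus matches Proposition 1 up to a constant. The standard convergence bound for smooth objectives shows that projected gradient descent reaches $\Delta\le n$ in polynomially many steps from any starting point. The factor $\kappa^2$ cannot be improved, as shown after the proof.

### 3.2 Random and Malicious Graders

We now drop positivity and assume either one of the following conditions, for some $\kappa\ge1$. Replacing $(g^*,w^*)$ by $(cg^*,w^*/c)$ leaves $\theta^*$ unchanged, so each condition need only hold after some such rescaling.

**Condition 1 (Comparable abilities)** For every grader, $1\le|g_i^*|\le\kappa$.

**Condition 2 (Comparable tasks)** For every grader, $\|A_iw^*\|\le\sqrt{k_i}$. For every grader with $g_i^*\neq0$, also $\|A_iw^*\|\ge\sqrt{k_i}/\kappa$.

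Condition 1 does not restrict the assignment or the signs. Condition 2 concerns the root-mean-square skill gap shown to each grader, and allows abilities that are negative, zero or arbitrarily small.

Let $\mathcal M_R$ be the set of sums of $R$ vectors of the form $\theta(g,w)$, with $g,w\in\mathbb R^n$ unrestricted. These are the log-odds of a model with $R$ skills and $R$ abilities per student.

**Theorem 2** *Suppose Condition 1 or Condition 2 holds. There is a randomized algorithm which, given the data, $B$, $\kappa$, $\delta$ and which condition holds, returns $\hat\theta\in\mathcal M_3$ such that, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta^*\|^2\le C(\kappa/\gamma)^6\,\mathcal E .$$

*Its running time is polynomial in $N$, $\kappa$, $1/\gamma$ and $\log(1/\delta)$.*

We use real arithmetic and treat semidefinite programs as solved exactly. The constants in the proof leave room for approximate solutions.

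As an example, take any fixed $a,b$, with skills drawn independently from a fixed bounded, non-degenerate distribution. Suppose a constant fraction of each grader's pairs are disjoint and chosen independently of the skills. The remaining pairs may be adversarial. By Hoeffding's inequality, for a suitable constant $\kappa$, grader $i$ violates Condition 2 with probability at most $\exp(-ck_i)$. Set the abilities of these graders to zero and absorb the change in $\zeta$. Then $\mathbb E\|\zeta\|^2\le\sum_ik_i\exp(-ck_i)=O(n)$, so the error per comparison is $O(1/k)$ in probability.

The proofs of Theorems 1 and 2 use no special property of the matrices $A_i$. They hold for arbitrary feature matrices with bounded log-odds, with $n$ replaced by the number of graders plus the dimension of $w$. This includes the two-parameter item response model.

### 3.3 Recovering the Skills

An arbitrary assignment need not determine the skills. When it determines them in the untied model, the preceding bounds transfer to them.

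Suppose $\theta^*\ne0$, and normalize so that $w^*\perp\mathbf 1$ and $\max_i\|A_iw^*\|^2/k_i=1$. Writing $\|z\wedge u\|^2=\|z\|^2\|u\|^2-\langle z,u\rangle^2$, define

$$J_\theta(v)=\sum_i\frac{\|\theta_i\wedge A_iv\|^2}{k_i},\qquad \mu=\min\{J_{\theta^*}(v):\|v\|=1,\ v\perp\mathbf 1,\ v\perp w^*\}.$$

The number $\mu$ plays the role of a spectral gap.

**Corollary 1** *Suppose $\mu>0$. Given $\hat\theta$ and a bound $\varepsilon\ge\|\hat\theta-\theta^*\|^2$, one semidefinite program yields $\hat w$ with*

$$\sin^2\angle(\hat w,w^*)\le\frac{8\varepsilon}{\mu\|w^*\|^2}.$$

If $\mu\asymp k$, $\|w^*\|^2\asymp n$ and $\varepsilon=O(n)$, this is again $O(1/k)$. The overall sign is left open, since $(g,w)$ and $(-g,-w)$ produce the same data.

### 3.4 Unknown Response Curves

The phenomenon in Theorem 1 extends beyond the logistic form. Let each grader have an individual curve, so that $P(i:j>\ell)=F_i(w_j-w_\ell)$ with $w\in[-\frac12,\frac12]^n$. We parameterize the *inverse* curves.

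For $\kappa\ge2$ and $q\ge1$, let $\mathcal H$ be the convex set of polynomials $h$ of degree at most $q$ with

$$h(0)\le-1,\qquad h(1)\ge1,\qquad \kappa^{-1}\le h'\le\kappa\ \text{ on }[0,1].$$

Let $p(h,w)\in[0,1]^N$ have entries $h_i^{-1}(w_j-w_\ell)$. Consider the objective $\frac12\|y-p(h,w)\|^2$ on $\mathcal H^n\times[-\frac12,\frac12]^n$.

**Theorem 3** *Suppose (2) holds with $\sigma(\theta^*)$ replaced by $p^*=p(h^*,w^*)$, for a feasible $(h^*,w^*)$. For every assignment, with probability at least $1-\delta$, all feasible $(h,w)$ satisfy*

$$\|p(h,w)-p^*\|^2\le C\kappa^4\big(nq\log(\kappa qk)+\mathcal E+\Delta(h,w)\big).$$

**Corollary 2** *Suppose the outcomes are independent and follow curves $F_i:[-1,1]\to[0,1]$. Assume their slopes are bounded below by a positive constant and their $C^\beta$ norms are uniformly bounded, for an integer $\beta\ge2$. Take a sufficiently large constant $\kappa$ and $q=\lceil k^{1/(2\beta+1)}\rceil$. For $k$ above a constant, with probability at least $1-\exp(-n)$, every stationary point estimates the comparison probabilities with mean squared error $O(k^{-2\beta/(2\beta+1)}\log k)$.*

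Up to the logarithm, this is the classical rate for estimating one such curve from $k$ observations when the skills are known.

## 4 Conclusions

Under the conditions above, the non-concavity found in [1] costs only a constant factor in error. With comparable positive abilities, it suffices to untie them from the skills and run a local method. With malicious or random graders, either comparability condition allows an efficient fit with three skills per student.

We have not settled the case in which both conditions fail, as when weak graders receive easy pairs and strong graders receive near-ties. The constants grow exponentially with $B$. Assignments that adapt to earlier outcomes are also outside our analysis.

## References

[1] N. B. Shah, J. K. Bradley, A. Parekh, M. Wainwright, K. Ramchandran. A case for ordinal peer-evaluation in MOOCs. *NIPS Workshop on Data Driven Education*, 2013.

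[2] K. Raman, T. Joachims. Methods for ordinal peer grading. *KDD*, 2014.

[3] T. Jin, P. Xu, Q. Gu, F. Farnoud. Rank aggregation via heterogeneous Thurstone preference models. *AAAI*, 2020.

[4] M. Xu, X. Tan, J. Wu, D. Zhou. A judge-aware ranking framework for evaluating large language models without ground truth. arXiv:2601.21817, 2026.

[5] K. S. Shejole, T. Agarwal, A. Agarwal, A. Ghosh. Finding the signal in the spam: jointly learning rewards and worker reliability from pairwise comparisons. arXiv:2608.10045, 2026.

[6] P.-L. Loh, M. J. Wainwright. Regularized M-estimators with nonconvexity. *JMLR*, 2015.

[7] R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. *NIPS*, 2016.

[8] Y. Ma, A. Olshevsky, V. Saligrama, C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608.

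[9] R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

[10] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.

[11] S. Ling, T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. *SIAM J. Imaging Sci.*, 2018.

[12] A. T. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.

[13] C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

[14] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[15] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.

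[16] A. M.-C. So, Y. Ye, J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 2008.

[17] P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix

### A.1 A Uniform Bound on the Noise

For $\omega\in\mathbb R^n$ and $z\in\mathbb R^N$, let $\omega z$ have blocks $\omega_iz_i$. The set $\mathcal M_R$ is closed under this operation. Define

$$\nu_R=\sup\{|\langle\xi+\zeta,z\rangle|:\ z\in\mathcal M_R,\ \|z\|=1\}.$$

**Lemma 1** *For each $R\ge1$, with probability at least $1-\delta$, we have $\nu_R^2\le CR\,\mathcal E$.*

*Proof.* The set $\mathcal M_R$ is the image of a quadratic map in $d=2Rn$ variables. Consider the halfspaces $\{x:\langle x,z\rangle>0\}$ with $z\in\mathcal M_R$. By Warren's bound, in the form given in [17], any $M\ge d$ polynomials of degree at most two in $d$ variables have at most $(16\mathrm eM/d)^d$ sign patterns. At $M=9d$ this is less than $2^M$. So these halfspaces have VC dimension less than $9d$.

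Haussler's theorem [18] states that, in a class of VC dimension at most $V$, a family that is $\eta$-separated under a probability measure has at most $\mathrm e(V+1)(2\mathrm e/\eta)^V$ members. Under the standard Gaussian measure, the halfspaces of unit vectors $z,z'$ differ on a set of measure $\angle(z,z')/\pi\ge\|z-z'\|/\pi$. Hence the unit vectors of $\mathcal M_R$ have Euclidean $\eta$-covering number at most $(C/\eta)^{9d}$ for $\eta\le2$.

The process $z\mapsto\langle\xi,z\rangle$ has sub-Gaussian increments, and its entropy integral over this symmetric set is at most $C\sqrt d$. Dudley's tail bound [19, Theorem 8.1.6] bounds its supremum by $C(\sqrt d+\sqrt{\log(2/\delta)})$ with probability at least $1-\delta$. The vector $\zeta$ adds at most $\|\zeta\|$. ■

For a candidate $\theta$, write $e=\theta^*-\theta$ and $r=-\nabla L(\theta)$. Then $r=\Psi'(\theta^*)-\Psi'(\theta)+\xi+\zeta$. Since $\Psi''\ge\gamma$, every $\theta\in\mathcal M_{R-1}$ and every $\omega\ge0$ satisfy

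$$\langle r,\omega e\rangle\ \ge\ \gamma\sum_i\omega_i\|e_i\|^2-\nu_R\|\omega e\| .\tag{3}$$

### A.2 Proof of Theorem 1

Fix $(g,w)\in\mathcal K$ and put $\omega_i=g_i/g_i^*\in[1/\kappa,\kappa]$. Consider the direction

$$\dot g_i=\omega_i(g_i^*-g_i),\qquad \dot w=w^*-w .$$

The derivative of $\theta(g,w)$ in this direction has blocks

$$\dot g_iA_iw+g_iA_i\dot w=g_iA_iw^*-\omega_ig_iA_iw=\omega_ie_i .$$

Thus the log-odds of every grader move straight toward their true values.

A step of $1/\kappa$ times this direction moves each parameter at most all the way to its true value, so it stays in $\mathcal K$. Therefore

$$\langle r,\omega e\rangle-2\lambda\langle w,w^*-w\rangle\le\kappa\Delta(g,w).$$

Put $S=\sum_i\omega_i\|e_i\|^2$, so that $\|\omega e\|^2\le\kappa S$ and $\|e\|^2\le\kappa S$. Using (3) and $2\langle w,w^*-w\rangle\le\|w^*\|^2$, we obtain

$$\gamma S\le\nu_2\sqrt{\kappa S}+\kappa\Delta+\lambda\|w^*\|^2 .$$

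The first term on the right is at most $\gamma S/2+\kappa\nu_2^2/(2\gamma)$. Hence

$$\|e\|^2\le\frac{\kappa^2\nu_2^2}{\gamma^2}+\frac{2\kappa}{\gamma}\big(\kappa\Delta+\lambda\|w^*\|^2\big),$$

and Lemma 1 completes the proof. ■

*Sharpness in $\kappa$.* Take $n=4$, $\lambda=0$ and $[g_-,g_+]=[1/\kappa,1]$. Two graders, of abilities $1$ and $1/\kappa$, each compare the other two students $t$ times. The true skill gap is $\kappa/\sqrt t$. For large $t$, the central limit theorem shows that their win frequencies satisfy

$$\bar y_1>\tfrac12,\qquad(\bar y_1-\tfrac12)/\kappa+(\bar y_2-\tfrac12)<0$$

with probability bounded below by a universal constant.

On this event, set $(g_1,g_2)=(1/\kappa,1)$ and optimize the gap $z$. The optimum is negative, and it is interior except with vanishing probability. There $\partial_{g_1}F>0$. The identity $g_1\partial_{g_1}F+g_2\partial_{g_2}F=z\,\partial_zF=0$ then gives $\partial_{g_2}F<0$. So the point is stationary, and the first grader alone contributes error at least $\kappa^2$.

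### A.3 Proof of Theorem 2

The argument has four steps. In each, $\theta$ is the current estimate and $e=\theta^*-\theta$.

- Step 1: After rescaling each block, $e$ has a linear description that is available to the algorithm.
- Step 2 (Grow): From $\theta\in\mathcal M_{R-1}$ we can compute $\theta^+\in\mathcal M_R$ with $L(\theta^+)\le L(\theta)$. If $\|e\|^2\ge4\kappa\nu_R^2/\gamma^2$, the decrease is at least $\gamma^2\|e\|^2/(288\kappa^2)$.
- Step 3 (Compress): From any $\theta$ we can compute $\tilde\theta\in\mathcal M_3$ with $\|\tilde\theta-\theta^*\|\le4\kappa\|e\|$.
- Step 4: Alternating Steps 2 and 3 reaches the stated error.

Steps 2 and 3 keep the best of several random trials, each of which succeeds with probability at least a universal constant. If there are $K$ calls in total, $C\log(2K/\delta)$ trials per call make all of them succeed with probability at least $1-\delta/2$.

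**Proof of Step 1:** Under Condition 1, define $c_i(\theta)=1$, $u_i=A_iw^*$ and $s_i^*=1/g_i^*$.

Under Condition 2, first replace $A_i$ by $A_i/\sqrt{k_i}$ and $g_i^*$ by $\sqrt{k_i}\,g_i^*$. This changes neither $\theta^*$ nor $\mathcal M_R$. Define $c_i(\theta)=\|\theta_i\|$ and $u_i=A_iw^*$. Put $s_i^*=\operatorname{sign}(g_i^*)\|u_i\|$ if $g_i^*\ne0$, and $s_i^*=1$ otherwise.

In both cases,

$$1/\kappa\le|s_i^*|\le1,\qquad s_i^*\theta_i^*=c_i(\theta^*)u_i .$$

Given $\theta$, the algorithm can form the linear map

$$D(v,s)=\big(c_i(\theta)A_iv-s_i\theta_i\big)_i,\qquad v,s\in\mathbb R^n .$$

Let $D^*=D(w^*,s^*)$ and $t_i=c_i(\theta^*)-c_i(\theta)$. Then

$$s_i^*e_i=D_i^*+t_iu_i .\tag{4}$$

Under Condition 1, $t_i=0$. Under Condition 2, $|t_i|\le\|e_i\|$ and $\|u_i\|\le|s_i^*|$. In both cases, therefore,

$$\|D_i^*\|\le2|s_i^*|\,\|e_i\| .\tag{5}$$

**Proof of Step 2:** For $v\in\mathbb R^n$, let $z(v)$ be the vector whose $i$th block is the projection of $r_i$ onto $\operatorname{span}(\theta_i,A_iv)$. Then $\theta+z(v)\in\mathcal M_R$. Since $\Psi''\le1$,

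$$L(\theta+z(v))\le L(\theta)-\tfrac12\|z(v)\|^2 .\tag{6}$$

We generate candidates $v$ in two ways. We keep the one with the largest $\|z(v)\|$ and set $\theta^+=\theta+z(v)$.

(a) Let $\Pi$ be the orthogonal projection onto the range of $D$, and put

$$H_1=\max_{\epsilon\in\{\pm1\}^n}\|\Pi(\epsilon r)\| .$$

The squared objective is a positive semidefinite quadratic form in $\epsilon$. For any such form, Nesterov's theorem [14] provides random signs in polynomial time whose expected value is at least $2/\pi$ times the maximum. The value never exceeds $H_1^2$, so it is at least $H_1^2/4$ with probability at least $1/2$.

Solve $\Pi(\epsilon r)=D(v,s)$ for $(v,s)$, and call this vector $D^\circ$. The blocks of $\epsilon D^\circ$ lie in the spans defining $z(v)$, so

$$\|D^\circ\|^2=\langle r,\epsilon D^\circ\rangle=\langle z(v),\epsilon D^\circ\rangle\le\|z(v)\|\,\|D^\circ\| .$$

A successful trial thus gives $\|z(v)\|^2\ge H_1^2/4$.

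(b) Over covariance matrices $X\succeq0$, with $v\sim\mathcal N(0,X)$, solve the semidefinite program

$$H_2^2=\max\Big\{\sum_i\mathbb E\langle r_i,A_iv\rangle^2:\ \mathbb E\|A_iv\|^2\le1\text{ for all }i\Big\}.$$

Draw $v$ from an optimal Gaussian, and put

$$Z=\sum_i\frac{\langle r_i,A_iv\rangle^2}{1+\|A_iv\|^2}\le\|z(v)\|^2 .$$

By Cauchy-Schwarz, the $i$th term has expectation at least

$$\frac{(\mathbb E|\langle r_i,A_iv\rangle|)^2}{2}=\frac{\mathbb E\langle r_i,A_iv\rangle^2}{\pi}.$$

So $\mathbb EZ\ge H_2^2/\pi$. Gaussian fourth moments give $\mathbb EZ^2\le3H_2^4$. By the Paley-Zygmund inequality, $Z\ge H_2^2/4$ with probability at least $(1/\pi-1/4)^2/3$.

With $H=\max(H_1,H_2)$, the decrease in (6) is therefore at least $H^2/8$. It remains to bound $H$ from below.

Take $\omega_i=|s_i^*|$, $\epsilon_i=\operatorname{sign}(s_i^*)$ and $S=\sum_i\omega_i\|e_i\|^2$. Then $\|\omega e\|^2\le S$ and $\|e\|^2\le\kappa S$. By (3), (4) and (5),

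$$\gamma S-\nu_R\sqrt S\ \le\ \langle\epsilon r,D^*\rangle+\sum_i\epsilon_it_i\langle r_i,u_i\rangle\ \le\ 2\sqrt S\,H_1+\sqrt{\kappa S}\,H_2 .$$

Here the sum vanishes under Condition 1. Under Condition 2 it is at most $\|e\|H_2$, because $X=w^*w^{*\top}$ is feasible in (b).

If $e\ne0$, it follows that $3\sqrt\kappa\,H\ge\gamma\|e\|/\sqrt\kappa-\nu_R$. When $\|e\|^2\ge4\kappa\nu_R^2/\gamma^2$, this gives $H\ge\gamma\|e\|/(6\kappa)$, as required.

**Proof of Step 3:** Over centered Gaussian laws of $(v,s)$, solve

$$\min\ \mathbb E\|D(v,s)\|^2\quad\text{subject to}\quad\kappa^{-2}\le\mathbb Es_i^2\le1\ \text{ for all }i.$$

This is a semidefinite program in the covariance. The rank-one covariance generated by $(w^*,s^*)$ is feasible, so the optimum is at most $4\|e\|^2$ by (5).

Draw three independent samples $(v^\tau,s^\tau)$ from an optimal law, and set

$$\tilde\theta_i=c_i(\theta)\,\frac{\sum_{\tau=1}^3s_i^\tau A_iv^\tau}{\sum_{\tau=1}^3(s_i^\tau)^2}.$$

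Then $\tilde\theta\in\mathcal M_3$, and

$$\tilde\theta_i-\theta_i=\frac{\sum_\tau s_i^\tau D_i(v^\tau,s^\tau)}{\sum_\tau(s_i^\tau)^2}.$$

By Gaussian regression, $D_i(v,s)=s_id_i+U_i$, where $d_i$ is deterministic and $U_i$ is centered and independent of $s_i$. Since $\mathbb E[1/\chi_3^2]=1$,

$$\mathbb E\|\tilde\theta_i-\theta_i\|^2=\|d_i\|^2+\mathbb E\|U_i\|^2\;\mathbb E\frac1{\sum_\tau(s_i^\tau)^2}=\frac{\mathbb E\|D_i(v,s)\|^2}{\mathbb Es_i^2}.$$

Summing over $i$ gives $\mathbb E\|\tilde\theta-\theta\|^2\le4\kappa^2\|e\|^2$. By Markov's inequality, $\|\tilde\theta-\theta\|\le3\kappa\|e\|$ with probability at least $5/9$. We keep the trial closest to $\theta$, and the triangle inequality gives the claim.

**Proof of Step 4:** Set

$$\alpha=\frac{\gamma^2}{576\kappa^2},\qquad T=\Big\lceil\frac1\alpha\log\frac{128\kappa^2}{\gamma}\Big\rceil,\qquad\nu=\nu_{T+4}.$$

An *epoch* starts in $\mathcal M_3$, grows $T$ times, and compresses once. The algorithm runs $\lceil\log_2(1+NB^2)\rceil$ epochs from $\theta=0$. All iterates lie in $\mathcal M_{T+3}$, so the single quantity $\nu$ controls the noise throughout.

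Let $\Phi=L(\theta)-L(\theta^*)$. Since $\nabla L(\theta^*)=-(\xi+\zeta)$ and $\gamma\le\Psi''\le1$,

$$\frac\gamma4\|e\|^2-\frac{\nu^2}\gamma\ \le\ \Phi\ \le\ \|e\|^2+\frac{\nu^2}2 .\tag{7}$$

Growing never increases $\Phi$. If $\Phi\ge8\kappa\nu^2/\gamma^2$, then $\|e\|^2\ge\Phi/2\ge4\kappa\nu^2/\gamma^2$, and Step 2 reduces $\Phi$ to at most $(1-\alpha)\Phi$.

Suppose an epoch starts with error $e^{\rm old}$. Just before compression,

$$\Phi\le\frac{8\kappa\nu^2}{\gamma^2}+\frac{\gamma}{128\kappa^2}\Big(\|e^{\rm old}\|^2+\frac{\nu^2}2\Big).$$

Step 3 and (7) now give

$$\|e^{\rm new}\|^2\le\frac{64\kappa^2}\gamma\Big(\Phi+\frac{\nu^2}\gamma\Big)\le\frac12\|e^{\rm old}\|^2+C\frac{\kappa^3}{\gamma^3}\nu^2 .$$

The initial squared error is at most $NB^2$, so the final one is at most $1+C(\kappa/\gamma)^3\nu^2$. By Lemma 1, $\nu^2\le CT\mathcal E\le C(\kappa/\gamma)^3\mathcal E$ with probability at least $1-\delta/2$. ■

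### A.4 Proof of Corollary 1

With $v\sim\mathcal N(0,X)$, maximize $\operatorname{tr}X$ subject to

$$X\succeq0,\qquad X\mathbf 1=0,\qquad\mathbb E\|A_iv\|^2\le k_i\ \text{ for all } i,\qquad\mathbb EJ_{\hat\theta}(v)\le\varepsilon .$$

The kernel of $J_{\theta^*}$ is $\operatorname{span}(\mathbf 1,w^*)$, and $\theta^*\ne0$. So only constant vectors are annihilated by all the $A_i$, and the feasible set is bounded. It contains $w^*w^{*\top}$, because $\theta_i^*\wedge A_iw^*=0$. An optimal $X$ therefore has $\operatorname{tr}X\ge\|w^*\|^2$.

By the triangle inequality,

$$\big(\mathbb EJ_{\theta^*}(v)\big)^{1/2}\le\big(\mathbb EJ_{\hat\theta}(v)\big)^{1/2}+\|\hat\theta-\theta^*\|\le2\sqrt\varepsilon .$$

Let $P$ be the projection orthogonal to $w^*$. Then $\tau:=\operatorname{tr}(PX)\le4\varepsilon/\mu$.

Take $\hat w$ to be a top eigenvector of $X$, with eigenvalue $\lambda_1$. We have $\lambda_1\ge\|w^*\|^2-\tau$ and $\lambda_1\sin^2\angle(\hat w,w^*)\le\tau$. Together these give $\|w^*\|^2\sin^2\angle(\hat w,w^*)\le2\tau$. ■

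### A.5 Proofs of Theorem 3 and Corollary 2

Move $(h,w)$ along the segment toward $(h^*,w^*)$. For a comparison $m=(i,j,\ell)$, differentiating $h_i(p_m)=w_j-w_\ell$ gives

$$\dot p_m=\frac{h_i^*(p_m^*)-h_i^*(p_m)}{h_i'(p_m)}=\omega_m(p_m^*-p_m),\qquad\omega_m\in[\kappa^{-2},\kappa^2].\tag{8}$$

Put $S=\sum_m\omega_m(p_m^*-p_m)^2$. Both $\|\dot p\|^2$ and $\|p-p^*\|^2$ are at most $\kappa^2S$. Moreover,

$$\Delta(h,w)\ge\langle y-p,\dot p\rangle=S+\langle\xi+\zeta,\dot p\rangle .\tag{9}$$

We control the noise with a net. Suppose each $h_i$ and $w$ change by at most $\eta$ in the supremum norm, remaining feasible. Then $p_m$ changes by at most $3\kappa\eta$. The numerator in (8) is at most $\kappa$ in absolute value, and changes by at most $3\kappa^2\eta$.

The denominator is at least $1/\kappa$. Markov's polynomial inequality states that $\|f'\|_\infty\le2q^2\|f\|_\infty$ on $[0,1]$ for degree at most $q$. It shows that the denominator changes by at most $8q^2\kappa^2\eta$. Hence $\dot p_m$ changes by at most $11q^2\kappa^5\eta$.

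Take $\eta=1/(11q^2\kappa^5k)$. Every $h\in\mathcal H$ has $\|h\|_\infty\le\kappa$, so the feasible set has an $\eta$-net of size at most $(3\kappa/\eta)^{n(q+2)}$. By Hoeffding's inequality, with probability at least $1-\delta$, all points of the net satisfy $|\langle\xi,\dot p\rangle|\le\nu\|\dot p\|$, where

$$\nu^2=C\big(nq\log(\kappa qk)+\log(2/\delta)\big)\ge n .$$

Passing to the net changes each entry of $\dot p$ by at most $1/k$. So every feasible point satisfies

$$|\langle\xi,\dot p\rangle|\le\nu(\|\dot p\|+\sqrt n)+n\le\nu\|\dot p\|+2\nu^2 .$$

Now (9) gives $S\le\Delta+2\nu^2+(\nu+\|\zeta\|)\kappa\sqrt S$, and Theorem 3 follows. ■

For Corollary 2, constants may depend on $\beta$ and on the bounds for the curves. Let $f_i=F_i^{-1}$. Extend $\log f_i'$ to $[0,1]$ by its Taylor polynomials of degree $\beta-1$ at the endpoints of its domain, then exponentiate and integrate. This extends $f_i$ with bounded $C^\beta$ norm, slope bounded below, $f_i(0)\le-1$ and $f_i(1)\ge1$.

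Jackson's theorem on simultaneous approximation gives a polynomial of degree $q$ within $O(q^{-\beta})$ of $f_i$, whose derivative is within $O(q^{1-\beta})$ of $f_i'$. Adding an $O(q^{-\beta})$ multiple of $2p-1$ restores the endpoint constraints. For large $q$, the result $h_i^*$ lies in $\mathcal H$, and its inverse is within $O(q^{-\beta})$ of $F_i$. Apply Theorem 3 with $\|\zeta\|^2=O(Nq^{-2\beta})$ and $\delta=\exp(-n)$. ■

### A.6 Proof of Proposition 1

Let $d_j$ be the number of comparisons involving answer $j$. Draw $w_j^*=w_j^0\pm\rho/(2\sqrt{d_j})$ with independent uniform signs.

Flipping the $j$th sign changes $d_j$ log-odds by $\rho/\sqrt{d_j}$ each. Since $\sigma'\le1/4$, the two laws have Kullback-Leibler divergence at most $1/8$, and hence total variation distance at most $1/4$. Even given the other skills, any guess of this sign errs with probability at least $3/8$. The expected posterior variance of $w_j^*$, given the other skills, is therefore at least $3\rho^2/(16d_j)$.

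For a comparison of $j$ with $\ell$, apply this to each of the two answers and average. The Bayes risk for its log-odds is at least $\frac3{32}\rho^2(1/d_j+1/d_\ell)$. Summing over comparisons gives $\frac3{32}\rho^2n$. ■

### A.7 Proof of Proposition 2

Take $a=1$, $b=0$, and

$$w^*=(1,1,3,4,5,6),\qquad w^\circ=(2,2,3,4,5,6).$$

Let $\mathcal T$ consist of $(1,2,3)$, $(2,1,3)$ and all triples of distinct students from $\{3,4,5,6\}$. The two skill vectors give the same log-odds on $\mathcal T$.

The Jacobian of these log-odds at $w^\circ$ is injective. To see this, let $v$ lie in its kernel. The triples within $\{3,4,5,6\}$ force $v_iw_j^\circ+w_i^\circ v_j$ to equal one constant $c_0$ for all distinct $i,j$ in that set. Thus

$$v_i/i+v_j/j=c_0/(ij).$$

Summing over the pairs $\{3,4\},\{5,6\}$, and then over $\{3,5\},\{4,6\}$, gives $14c_0/120=13c_0/120$. So $c_0=0$ and $v_3=\dots=v_6=0$. The other two triples give $-v_1+2v_2=2v_1-v_2=0$, so $v=0$.

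Hence $w^\circ$ is an isolated minimizer of the expected negative log-likelihood on $\mathcal T$. Choose a small ball about $w^\circ$ on whose boundary this expected loss is strictly larger than at the center. Form the assignment from $M$ copies of $\mathcal T$ and one copy of $(4,1,3)$. For a large fixed $M$, the strict inequality persists.

Now repeat the whole assignment. The normalized empirical loss converges uniformly on the ball to its expectation. With probability tending to one, it therefore has a local minimum inside the ball. There the log-odds of $(4,1,3)$ are close to $-4$, whereas their true value is $-8$. This triple makes up a fixed fraction of the assignment, so the error is at least $cN$. ■
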